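# A Short Convergence Proof for Bregman Proximal Point Methods for Projected Solutions of Quasi-equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the main theorem of Osward, Soe and Vetrivel: every cluster point of their Bregman proximal point iterates yields a projected solution of the quasi-equilibrium problem. As in their work, the bifunction is continuous and convex in its second variable, the constraint map is continuous with closed convex values, and the regularization parameters are bounded. We assume that the constraint sets share a solution of the dual equilibrium problem, which follows from their hypotheses. The kernel need only be strictly convex and continuously differentiable on an open convex set containing the feasible set and the closed convex hull of the constraint sets. One argument covers both of their methods. It uses no boundedness of the iterates, no continuity theorem for Bregman projections, and none of their five axioms on the Bregman distance. We also show that the two methods have the same exact iterates and that, under their standing hypotheses, the whole sequence need not converge.

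*Keywords:* Quasi-equilibrium problem, Projected solution, Bregman distance, Proximal point method

*2020 MSC:* 49J40, 65K15, 90C33

## 1. Introduction

We work in $\mathbb{R}^n$ with the usual inner product and norm. Given a nonempty closed convex set $\mathcal{C}$ and a bifunction $\mathcal{G}$ vanishing on the diagonal, the equilibrium problem of Blum and Oettli [2] asks for $\widetilde{x}\in\mathcal{C}$ with $\mathcal{G}(\widetilde{x},u)\ge 0$ for all $u\in\mathcal{C}$.

Proximal point methods for this problem were studied by Moudafi [3] and by Iusem and Sosa [4]. Burachik and Kassay [5] used a Bregman regularization, and Bento et al. [6] used a separable one, given by a difference of squared distances.

In the quasi-equilibrium problem $QEP(\mathcal{G},\mathcal{Q})$, the constraint set varies through a map $\mathcal{Q}:\mathcal{C}\rightrightarrows\mathbb{R}^n$:

$$\text{find } \widetilde{x}\in\mathcal{Q}(\widetilde{x}) \text{ with } \mathcal{G}(\widetilde{x},u)\ge 0 \text{ for all } u\in\mathcal{Q}(\widetilde{x}).$$

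When $\mathcal{Q}(\mathcal{C})\subseteq\mathcal{C}$, the three regularizations were carried over to this problem by Santos and Souza [7], Dias Junior et al. [8], and Soubeyran and Souza [9], respectively. For maps with values outside $\mathcal{C}$, Aussel et al. [10] and Cotrina and Zúñiga [11] introduced projected solutions. Bianchi et al. [12] obtained these as limit points of an iteration assumed to be asymptotically regular, and Aussel et al. [13] obtained them by a Euclidean proximal point method.

Recently, Osward, Soe and Vetrivel [1] proposed two Bregman versions of the latter method. Their main theorem [1, Theorem 3.10] and its companion [1, Theorem 3.4] state that, under the hypotheses recalled in Section 3, every cluster point of the iterates $\{y^k\}$ yields a Bregman projected solution. The two theorems are proved separately, from descent estimates imported from [9] and [8]. Each proof must show that, along a convergent subsequence of $\{y^k\}$, both the next iterate $y^{k+1}$ and the projection $x^k$ of $y^k$ converge. This is done by two different means:

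- For $y^{k+1}$, the iterates are first shown to be bounded, and a sequential consistency axiom on the Bregman distance is then applied.
- For $x^k$, the continuity theorem of Bauschke et al. [14, Theorem 4.3] is invoked. That theorem rests on a level-boundedness estimate and on the parametric minimization theorem [15, Theorem 1.17].

In this paper we replace all of this by one observation: *the pair $(x^k,y^{k+1})$ almost minimizes a convex function whose limit has a unique minimizer.* Convergence of the pair follows in a few lines. Together with a direct derivation of the descent estimate, this proves both theorems without appeal to the results above, and under weaker hypotheses. The saving concerns general kernels, since in the Euclidean case the two limits are immediate.

The individual tools are known. The descent estimate and the final passage to the limit are the standard ones [1, 4, 7, 8]. The linearization that reduces one method to the other is the argument behind the auxiliary problem principle; see [16]. For squared distances on Hadamard manifolds, the corresponding equivalence of regularizations is proved by Sharma et al. [17]. Stability of convex minimizers is classical [18], as is its proof by retreating along a segment [19]. Solodov and Svaiter [20] showed that the sequential consistency axiom is redundant; see also [21]. Our contribution is to apply the segment argument once, to the pair, so that the separate ingredients are no longer needed.

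Section 2 fixes the notation. Section 3 contains the algorithms, the proof and its consequences. Section 4 gives an example with a circle of cluster points, and Section 5 concludes.

## 2. Preliminaries

### 2.1. Bregman distances and projections

Let $U\subseteq\mathbb{R}^n$ be open and convex, and let $\psi:U\to\mathbb{R}$ be strictly convex and continuously differentiable. In the setting of [1], $U$ is the interior of $\operatorname{dom}\psi$.

**Definition 2.1.** The *Bregman distance* of $\psi$ is

$$d_\psi(u,v)=\psi(u)-\psi(v)-\langle\nabla\psi(v),u-v\rangle,\qquad u,v\in U.$$

It is continuous on $U\times U$, strictly convex in $u$, nonnegative, and zero exactly when $u=v$. Expanding the definition gives the three-point identity [22]

$$\langle\nabla\psi(w)-\nabla\psi(v),u-w\rangle=d_\psi(u,v)-d_\psi(u,w)-d_\psi(w,v). \tag{2.1}$$

**Definition 2.2.** Let $K$ be a nonempty closed convex subset of $\mathbb{R}^n$ contained in $U$. The *Bregman projection* $P^\psi_K(v)$ of $v\in U$ is the unique minimizer of $d_\psi(\cdot,v)$ on $K$.

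**Remark 2.1.** We recall why this definition makes sense. Take a closed ball in $U$ with center $v$ and radius $r>0$, and let $m>0$ be the minimum of $d_\psi(\cdot,v)$ on its boundary. Convexity gives $d_\psi(u,v)\ge (m/r)\|u-v\|$ whenever $\|u-v\|\ge r$. Hence the sets $\{u\in K: d_\psi(u,v)\le\tau\}$ are compact, and a minimizer exists. It is unique by strict convexity.

### 2.2. Basic concepts

Let $\mathcal{Q}:\mathcal{C}\rightrightarrows\mathbb{R}^n$ have nonempty closed convex values, and let $\mathcal{M}$ be the closed convex hull of $\mathcal{Q}(\mathcal{C})=\bigcup_{z\in\mathcal{C}}\mathcal{Q}(z)$. As in [1], we assume throughout that $\mathcal{C},\mathcal{M}\subseteq U$ and that $\mathcal{G}:\mathcal{M}\times\mathcal{M}\to\mathbb{R}$.

**Definition 2.3.** [1] A point $\widetilde{x}\in\mathcal{C}$ is a *Bregman projected solution* of $QEP(\mathcal{G},\mathcal{Q})$ if some $\widetilde{y}$ satisfies

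$$\widetilde{x}=P^\psi_{\mathcal{C}}(\widetilde{y}),\qquad \widetilde{y}\in\mathcal{Q}(\widetilde{x}),\qquad \mathcal{G}(\widetilde{y},u)\ge 0\ \text{ for all } u\in\mathcal{Q}(\widetilde{x}). \tag{2.2}$$

**Definition 2.4.** The map $\mathcal{Q}$ is *M-continuous* if the following hold whenever $x^k\to x$ in $\mathcal{C}$:

(i) if $u^k\in\mathcal{Q}(x^k)$ and $u^k\to u$, then $u\in\mathcal{Q}(x)$;

(ii) each $u\in\mathcal{Q}(x)$ is the limit of a sequence of points $u^k\in\mathcal{Q}(x^k)$.

**Definition 2.5.** The bifunction $\mathcal{G}$ is *monotone* if $\mathcal{G}(u,v)+\mathcal{G}(v,u)\le 0$ for all $u,v\in\mathcal{M}$. It is *strictly monotone* if, in addition, the inequality is strict for $u\ne v$. For $\mu>0$, it is *$\mu$-strongly monotone relative to $\psi$* if

$$\mathcal{G}(u,v)+\mathcal{G}(v,u)\le-\mu\big(d_\psi(u,v)+d_\psi(v,u)\big)\quad\text{for all } u,v\in\mathcal{M}.$$

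## 3. Projected Solutions of $QEP(\mathcal{G},\mathcal{Q})$

In the setting of Section 2, we use the following assumptions:

**(H1)** $\mathcal{G}$ is continuous, and for each $v\in\mathcal{M}$ the function $\mathcal{G}(v,\cdot)$ is convex with $\mathcal{G}(v,v)=0$.

**(H2)** $\mathcal{Q}$ is M-continuous.

**(H3)** There is $y^*\in\bigcap_{z\in\mathcal{C}}\mathcal{Q}(z)$ such that $\mathcal{G}(v,y^*)\le 0$ for all $v\in\mathcal{Q}(\mathcal{C})$.

All three hold under the hypotheses of [1]. Indeed, (H1) is (P1)–(P3) of that paper, and (H2) is assumed there. It is also assumed there that $\mathcal{G}$ is monotone and that

$$S^*=\Big\{y^*\in\bigcap_{z\in\mathcal{C}}\mathcal{Q}(z):\ \mathcal{G}(y^*,v)\ge 0\ \text{ for all } v\in\mathcal{Q}(\mathcal{C})\Big\}$$

is nonempty. By monotonicity, any point of $S^*$ satisfies (H3). The remaining hypotheses of [1], namely the coercivity condition (P5) and the axioms (A1)–(A5) on $d_\psi$, are not needed for Theorem 3.1.

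Both methods of [1] start from $y^0\in\mathcal{M}$ and a bounded sequence $\{\gamma_k\}\subset(0,\infty)$. We omit the stopping test, since the results concern infinite sequences.

**Algorithm 3.1 (B-PPM).** Given $y^k$, put $x^k=P^\psi_{\mathcal{C}}(y^k)$ and find $y^{k+1}\in\mathcal{Q}(x^k)$ such that

$$\mathcal{G}(y^{k+1},u)+\gamma_k\langle\nabla\psi(y^{k+1})-\nabla\psi(y^k),u-y^{k+1}\rangle\ge 0\quad\text{for all } u\in\mathcal{Q}(x^k). \tag{3.1}$$

**Algorithm 3.2 (SB-PPM).** Given $y^k$, put $x^k=P^\psi_{\mathcal{C}}(y^k)$ and find $y^{k+1}\in\mathcal{Q}(x^k)$ such that

$$\mathcal{G}(y^{k+1},u)+\gamma_k\big(d_\psi(u,y^k)-d_\psi(y^{k+1},y^k)\big)\ge 0\quad\text{for all } u\in\mathcal{Q}(x^k). \tag{3.2}$$

Under (H1) and (H3), both subproblems are solvable; see Proposition 3.2.

### 3.1. Convergence Analysis

The following theorem contains [1, Theorems 3.4 and 3.10].

**Theorem 3.1.** *Assume (H1)–(H3), and let $\{y^k\}$ be generated by Algorithm 3.1 or Algorithm 3.2. If $\widetilde{y}$ is a cluster point of $\{y^k\}$ and $\widetilde{x}=P^\psi_{\mathcal{C}}(\widetilde{y})$, then (2.2) holds. In particular, $\widetilde{x}$ is a Bregman projected solution. Moreover, $x^k\to\widetilde{x}$ along every subsequence on which $y^k\to\widetilde{y}$.*

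*Proof.* **Step 1: descent.** Inequality (3.1) holds for both algorithms. To derive it from (3.2), write $w=y^{k+1}$ and test (3.2) at $w_t=w+t(u-w)$, where $u\in\mathcal{Q}(x^k)$ and $0<t\le1$. Since $\mathcal{G}(w,w_t)\le t\,\mathcal{G}(w,u)$ by (H1),

$$\mathcal{G}(w,u)+\gamma_k\,\frac{d_\psi(w_t,y^k)-d_\psi(w,y^k)}{t}\ge 0,$$

and letting $t\downarrow0$ gives (3.1). Now take $u=y^*$ in (3.1). By (H3) and (2.1),

$$\varepsilon_k:=d_\psi(y^{k+1},y^k)\le d_\psi(y^*,y^k)-d_\psi(y^*,y^{k+1}). \tag{3.3}$$

Thus $\sum_k\varepsilon_k\le d_\psi(y^*,y^0)$, and $\varepsilon_k\to0$.

**Step 2: convergence of the pair.** From now on, $k$ runs through a subsequence on which $y^k\to\widetilde{y}$. For $q=(a,b)\in\mathcal{C}\times\mathcal{M}$ and $v\in\mathcal{M}$, put

$$F(q,v)=d_\psi(a,v)+d_\psi(b,v).$$

The only minimizer of $F(\cdot,\widetilde{y})$ on the closed convex set $\mathcal{C}\times\mathcal{M}$ is $p=(\widetilde{x},\widetilde{y})$. Since $d_\psi(x^k,y^k)\le d_\psi(\widetilde{x},y^k)$, the inequality

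$$F(q,y^k)\le F(p,y^k)+\varepsilon_k \tag{3.4}$$

holds at $q=p^k:=(x^k,y^{k+1})$. By convexity it holds on the whole segment $[p,p^k]$, and in particular at

$$q^k=p+\frac{p^k-p}{1+\|p^k-p\|}.$$

The sequence $\{q^k\}$ is bounded. By (3.4) and the continuity of $F$, each of its cluster points $q$ satisfies $F(q,\widetilde{y})\le F(p,\widetilde{y})$, and so equals $p$. Hence $q^k\to p$, which forces $p^k\to p$. That is, $x^k\to\widetilde{x}$ and $y^{k+1}\to\widetilde{y}$.

**Step 3: the limit.** Since $y^{k+1}\in\mathcal{Q}(x^k)$, (H2) gives $\widetilde{y}\in\mathcal{Q}(\widetilde{x})$. Given $u\in\mathcal{Q}(\widetilde{x})$, use (H2) to choose $u^k\in\mathcal{Q}(x^k)$ with $u^k\to u$, and test (3.1) at $u^k$. The second term tends to zero, because $\{\gamma_k\}$ is bounded and both gradients tend to $\nabla\psi(\widetilde{y})$. Therefore $\mathcal{G}(\widetilde{y},u)\ge0$. $\square$

**Remark 3.1.** The continuity theorem [14, Theorem 4.3] used in [1] is stated for Legendre kernels with $\psi(x)/\|x\|\to\infty$ as $\|x\|\to\infty$. The Burg entropy $-\sum_i\log x_i$, which appears in the experiments of [1], does not have this growth. Step 2 needs no growth condition and so covers this kernel directly.

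### 3.2. Well-definedness

The proof of the main theorem is complete. In the rest of this section we recover the other convergence results of [1], beginning with the existence of the iterates.

For this purpose alone we use Fan's lemma [23, Lemma 1]. *Let $K\subseteq\mathbb{R}^n$ be nonempty, and let $A(u)\subseteq\mathbb{R}^n$, $u\in K$, be closed sets, at least one of them compact. If the convex hull of every finite set $E\subseteq K$ lies in $\bigcup_{u\in E}A(u)$, then $\bigcap_{u\in K}A(u)\ne\varnothing$.*

**Proposition 3.2.** *Assume (H1) and (H3). For every $y^k\in\mathcal{M}$ and $\gamma_k>0$, subproblems (3.1) and (3.2) have the same nonempty solution set. If $\mathcal{G}$ is monotone, this set is a singleton, so the two algorithms generate the same sequence from the same data.*

*Proof.* Step 1 showed that (3.2) implies (3.1). Conversely, by (2.1), the left side of (3.2) equals that of (3.1) plus $\gamma_k d_\psi(u,y^{k+1})\ge0$.

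Let $K=\mathcal{Q}(x^k)$, and let $\mathcal{G}_k(w,u)$ denote the left side of (3.1) with $w$ in place of $y^{k+1}$. The sets $A(u)=\{w\in K:\mathcal{G}_k(w,u)\ge0\}$ are closed. If $w$ is a convex combination of $u_1,\dots,u_m\in K$, then

$$0=\mathcal{G}_k(w,w)\le\max_i\mathcal{G}_k(w,u_i),$$

so $w$ lies in some $A(u_i)$. By (H3) and (2.1), every $w\in A(y^*)$ satisfies $d_\psi(w,y^k)\le d_\psi(y^*,y^k)$. Thus $A(y^*)$ is compact by Remark 2.1, and Fan's lemma gives a solution.

If $\mathcal{G}$ is monotone and $w,w'$ are solutions, then

$$0\le\mathcal{G}_k(w,w')+\mathcal{G}_k(w',w)\le-\gamma_k\big(d_\psi(w,w')+d_\psi(w',w)\big),$$

and hence $w=w'$. $\square$

### 3.3. Convergence of the whole sequence and linear convergence

**Corollary 3.3.** *Assume (H1) and (H2), let $\mathcal{G}$ be monotone, and let $y^*\in S^*$. Suppose that the sets $\{v\in U:d_\psi(y^*,v)\le\tau\}$ are bounded, as they are under axiom (A1) of [1]. Then, for either algorithm, $\{y^k\}$ is bounded and so has a cluster point. If $\mathcal{G}$ is strictly monotone, then $y^k\to y^*$ and $x^k\to P^\psi_{\mathcal{C}}(y^*)$, which is a Bregman projected solution.*

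*Proof.* By (3.3), $d_\psi(y^*,y^k)\le d_\psi(y^*,y^0)$, which gives boundedness. Let $\widetilde{y}$ be a cluster point. Theorem 3.1 gives $\widetilde{y}\in\mathcal{Q}(\mathcal{C})$ and $\mathcal{G}(\widetilde{y},y^*)\ge0$. Since $y^*\in S^*$, we also have $\mathcal{G}(y^*,\widetilde{y})\ge0$. Strict monotonicity forces $\widetilde{y}=y^*$, so $y^k\to y^*$. The remaining assertions follow from Theorem 3.1. $\square$

**Corollary 3.4.** *Assume (H1), let $\mathcal{G}$ be $\mu$-strongly monotone relative to $\psi$, and let $y^*\in S^*$. Put $\overline{\gamma}=\sup_k\gamma_k$. Then, for either algorithm,*

$$d_\psi(y^*,y^k)\le\Big(\frac{\overline{\gamma}}{\overline{\gamma}+\mu}\Big)^k d_\psi(y^*,y^0).$$

*Proof.* Since $\mathcal{G}(y^*,y^{k+1})\ge0$, we have $\mathcal{G}(y^{k+1},y^*)\le-\mu\,d_\psi(y^*,y^{k+1})$. Taking $u=y^*$ in (3.1) and using (2.1) gives

$$(\gamma_k+\mu)\,d_\psi(y^*,y^{k+1})\le\gamma_k\,d_\psi(y^*,y^k).$$

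The claim follows because $\gamma\mapsto\gamma/(\gamma+\mu)$ is increasing. $\square$

**Remark 3.2.** Corollary 3.3 contains [1, Corollary 3.5] and follows its argument. The one-step estimate in Corollary 3.4 is [1, (3.17)], now available for both methods. It yields [1, Theorems 3.6 and 3.11] without their respective restrictions $\overline{\gamma}<\mu+\inf_k\gamma_k$ and $\overline{\gamma}<\mu$.

## 4. An Example

Theorem 3.1 cannot be strengthened to convergence of the whole sequence, even under all the standing hypotheses of [1]. Slowly rotating sequences are a familiar obstruction in the theory of Fejér monotonicity, and the algorithms can produce one.

**Example 4.1.** Identify $\mathbb{R}^2$ with $\mathbb{C}$. Take $\psi=\frac12|\cdot|^2$, $\mathcal{G}\equiv0$, $\gamma_k=1$, and

$$\mathcal{C}=\{x:|x|\le2\},\qquad \mathcal{Q}(x)=\{t\,x\,e^{i(|x|-1)}:0\le t\le2\}.$$

The values of $\mathcal{Q}$ are segments with continuously varying endpoints, so $\mathcal{Q}$ is M-continuous. All of them contain $0$, and $\mathcal{Q}(0)=\{0\}$, so $S^*=\{0\}$. The zero bifunction and the Euclidean kernel satisfy (P1)–(P5) and (A1)–(A5) of [1]. By (3.2), $y^{k+1}$ is the point of $\mathcal{Q}(x^k)$ nearest to $y^k$.

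Start from $y^0=3/2$. If $y^k=(1+a_k)e^{i\theta_k}$ with $0<a_k\le\frac12$, then $x^k=y^k$, and the next iterate is given by

$$1+a_{k+1}=(1+a_k)\cos a_k,\qquad \theta_{k+1}=\theta_k+a_k.$$

Consequently,

$$0<a_k-a_{k+1}=(1+a_k)(1-\cos a_k)\le a_k^2.$$

By induction, $\{a_k\}$ stays in $(0,\frac12]$ and decreases. Its limit $a$ satisfies $\cos a=1$, so $a=0$. On the other hand,

$$\frac1{a_{k+1}}\le\frac1{a_k(1-a_k)}=\frac1{a_k}+\frac1{1-a_k}\le\frac1{a_k}+2,$$

so $a_k\ge1/(2k+2)$. Thus $|y^k|\to1$, while $\theta_k\to\infty$ with increments tending to zero. The cluster points of $\{y^k\}=\{x^k\}$ therefore fill the unit circle. Each of them is a projected solution by Theorem 3.1, but neither sequence converges.

## 5. Conclusion

Under (H1)–(H3), the cluster point theorem for both methods of [1] follows from a telescoping sum, one convexity argument for the pair $(x^k,y^{k+1})$, and a passage to the limit. The kernel enters only through its strict convexity and continuous differentiability on $U$. For monotone bifunctions the two methods generate the same exact iterates, so numerical differences between them come from how the subproblems are solved. Example 4.1 shows that convergence of the whole sequence requires a further hypothesis, such as the strict monotonicity in Corollary 3.3.
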